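\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newenvironment{claim}[1]{\par\smallskip\noindent\underline{Claim #1:}\ \itshape}{\par\smallskip}

\newcommand{\G}{\mathcal{G}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\SQ}{\mathrm{SQ}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\exc}{\mathrm{exc}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\tr}{^{\mathsf{T}}}
\newcommand{\dom}{\triangleleft}

\title{Distributed SDDM Solvers:\\ Almost Instance-Optimal on Unknown Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many rounds of bandwidth-limited communication a network $\G$ on $n$ nodes needs to solve $Mx=b$, where $M$ is a symmetric diagonally dominant M-matrix (SDDM). Let $\OPT(\G,M)$ be the round count of the fastest protocol that is designed for this one network and this one matrix, and that handles every right-hand side to constant accuracy. We give a single randomized algorithm that reaches inverse-polynomial accuracy in $2^{O(\log^{3/4}n)}\cdot\OPT(\G,M)$ rounds. Its nodes know $n$ and their own row of the system, but neither the topology nor $\OPT$. The guarantee holds for every connected network and every SDDM matrix supported on it whose eigenvalues lie between $1/\mathrm{poly}(n)$ and $\mathrm{poly}(n)$. Local computation is not counted.

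As an application, we obtain a distributed Newton-type method for network flow optimization with the same guarantee against protocols that know all the cost functions. This requires smooth, polynomially bounded costs whose curvature varies by a bounded factor on each edge.
\end{abstract}

\section{Introduction}

SDDM systems describe electrical networks, discretized diffusions and the Newton steps of network flow problems. They can be solved in nearly linear time~\cite{ST} and in polylogarithmic parallel depth~\cite{PS}.

In the distributed setting every node holds one equation and communicates only with its neighbors. Tutunov, Bou-Ammar and Jadbabaie~\cite{TBJ} adapted the inverse chains of~\cite{PS} to this setting. Their solvers need no knowledge of the topology and take time governed by the condition number $\kappa$. They worked out the resulting bounds for several families of graphs, and used the solvers inside a Newton method.

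Later work removed the dependence on $\kappa$. Forster \textit{et al.}~\cite{FGLPSY} solve Laplacian systems in $n^{o(1)}(\sqrt n+\mathrm{diam}(\G))$ rounds, which is almost optimal on the worst network. Anagnostides \textit{et al.}~\cite{ALHZG} need $n^{o(1)}\SQ(\G)$ rounds if the topology is known and $n^{o(1)}\mathrm{poly}(\SQ(\G))$ rounds if it is not. Here $\SQ(\G)$ is the shortcut quality, which is a lower bound for the worst matrix on $\G$.

None of these bounds says what a \emph{given} system costs. There is an unweighted network on which they are all $\widetilde\Omega(\sqrt n)$, while a solver written for that network's Laplacian takes $O(\log n)$ rounds (Section~\ref{sec:comp}). It is natural to ask whether nodes that see only their own equations can always keep up with such a solver.

\textbf{Contributions:} We show that they can, up to a factor $n^{o(1)}$, whenever the spectrum of $M$ is polynomially bounded (Theorem~\ref{thm:main}). The proof rests on the notion of a \emph{channel}: a set of nodes that the random walk of $M$ can cross, with inverse-polynomial probability, without leaving it. It has three parts.
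\begin{enumerate}
\item If any protocol solves systems in $M$ quickly, then the network has short, lightly congested trees for every family of disjoint channels.
\item $M^{-1}$ can be applied using polylogarithmically many sums over disjoint channels. These channels are found along a new inverse chain.
\item Whenever such trees exist, the sums can be computed almost as quickly without knowing the network.
\end{enumerate}
The first two parts also determine $\OPT(\G,M)$ up to polylogarithmic factors (Theorem~\ref{thm:char}). We then apply the solver to the network flow problem of~\cite{TBJ} (Theorem~\ref{thm:flow}).

\section{SDDM Systems on Networks}

\subsection{Problem Setting}
The network $\G=(V,E)$ is a connected simple graph on $n$ nodes, with $n$ large. We use the CONGEST model. In each synchronous round every edge carries $O(\log n)$ bits in each direction, and local computation on real numbers is free. Nodes know $n$ and have distinct $O(\log n)$-bit identifiers $\id(x)$.

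We write $M=L+\sigma$. Here $L$ is the Laplacian of weights $w_{xy}\ge0$ that vanish outside $E$, and $\sigma\ge0$ is a vector. A vector used as a matrix always means the corresponding diagonal matrix. Node $x$ receives row $x$ of $M$ and the entry $b_x$, and must output its entry of an approximation to $x^\star=M^{-1}b$. Zero weights are allowed, so $\G$ may be, for example, the $R$-hop power of the graph of $M$.

\begin{assumption}\label{as:spec}
$n^{-c}I\preceq M\preceq n^cI$ for a known constant $c\ge1$.
\end{assumption}

\begin{definition}[Tailored Complexity]
$\OPT(\G,M)$ is the least $T\ge1$ for which some $T$-round protocol has the following property. For every $b$ with $\|x^\star\|_M\le1$, it returns $\tilde x$ with $\|\tilde x-x^\star\|_M\le\frac12$ with probability at least $\frac23$. The protocol may depend arbitrarily on $\G$ and $M$, and may use shared randomness.
\end{definition}

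Here $\|u\|_M^2=u\tr Mu$. Throughout, an ``instance'' is a pair $(\G,M)$, and the right-hand side is worst-case.

We write $X\lesssim Y$ if $X\le(\log n)^{O(1)}Y$, entrywise for vectors and in the Loewner order for matrices. We write $X\sim Y$ if both $X\lesssim Y$ and $Y\lesssim X$, and $\Ot$ hides the same factors. A number is \emph{moderate} if it lies in $[n^{-O(1)},n^{O(1)}]$. ``With high probability'' (w.h.p.) means with failure probability an inverse polynomial small enough for our union bounds.

\subsection{Shortcuts \& Channels}
Let $M=D-A$ be the standard splitting into diagonal and off-diagonal parts, and let $M_U$ be the principal submatrix on $U\subseteq V$. Then $M_U^{-1}=\sum_{j\ge0}(D_U^{-1}A_U)^jD_U^{-1}$ is a nonnegative sum over walks inside $U$. Splitting walks at their first visit to $z$ gives
\begin{equation}\label{eq:tri}
[M_U^{-1}]_{xy}\ \ge\ [M_U^{-1}]_{xz}\,[M_U^{-1}]_{zy}\,/\,[M_U^{-1}]_{zz}.
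\end{equation}

\begin{definition}[Shortcut, after~\cite{GH}]
A shortcut of quality $T$ for sets $S_1,S_2,\dots\subseteq V$ consists of one tree in $\G$ for each $S_i$, containing $S_i$. Every tree has diameter at most $T$, and the \emph{congestion}, the largest number of trees on one edge, is at most $T$.
\end{definition}

\begin{definition}[Channel]
A $K$-channel is a pair $S\subseteq U\subseteq V$ with $[M_U^{-1}]_{xy}\ge n^{-K}$ for all $x,y\in S$. We call $S$ its \emph{core}. Channels are \emph{disjoint} if their sets $U$ are. Let $Q_K(\G,M)$ be the least integer $T\ge1$ such that the cores of every family of disjoint $K$-channels have a shortcut of quality $T$.
\end{definition}

A spanning tree shows that $Q_K\le n$ and $\OPT=O(n)$.

\subsection{Known Tools}\label{sec:tools}
We use the following published results.
\begin{enumerate}
\item[(T1)] \emph{Padded partitions}~\cite{Bartal}. For every $T>0$, every $n$-point metric has a random partition into sets of diameter $O(T\log n)$ in which each ball of radius $T$ lies inside one set with probability at least $\frac12$.
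\item[(T2)] \emph{Random delays}~\cite{LMR,GH}. Packets on prescribed walks of length at most $T$, which together cross each edge at most $T$ times, are delivered in $\Ot(T)$ rounds w.h.p. The same bound holds for summing and broadcasting on all trees of a given shortcut of quality $T$.
\item[(T3)] \emph{Expander decomposition}~\cite{CS}. In $\mathrm{poly}(\varepsilon^{-1},\log n)$ rounds, w.h.p., a network can remove at most an $\varepsilon$ fraction of its edges so that every component is a single node or has conductance at least $1/\mathrm{poly}(\varepsilon^{-1},\log n)$.
\item[(T4)] \emph{Expander routing}~\cite{CS}. Suppose that in a network of conductance $\phi$ each node sends and receives $O(1)$ messages addressed by identifier. They can be delivered deterministically in $\mathrm{poly}(\phi^{-1})\,2^{O(\log^{2/3}n\,\log^{1/3}\log n)}$ rounds.
\item[(T5)] \emph{Short paths in expanders} (see~\cite{LR}). In a graph of conductance $\phi$, any list of pairs in which each vertex occurs at most $C$ times can be joined by paths of length $\Ot(\phi^{-2})$ with congestion $\Ot(C\phi^{-2})$.
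\end{enumerate}

\section{Distributed SDDM Solvers}

Our main result is the following.

\begin{theorem}\label{thm:main}
For all constants $c$ and $c'$ there is a CONGEST algorithm, using private randomness and no knowledge of the topology, with the following guarantee. Let $\G$ be any connected network, let $M$ be an SDDM matrix on $\G$ satisfying Assumption~\ref{as:spec}, and let $\|b\|_2\le n^{c'}$. Then w.h.p., within
\[
2^{O(\log^{3/4}n)}\cdot\OPT(\G,M)
\]
rounds, the nodes have output $\tilde x$ with $\|\tilde x-x^\star\|_\infty\le n^{-c'}$ and all communication has stopped.
\end{theorem}

In particular, the algorithm gives $\|\tilde x-x^\star\|_M\le\epsilon\|x^\star\|_M$ whenever $\epsilon$ and $\|b\|_2$ are moderate. The proof also identifies the benchmark.

\begin{theorem}\label{thm:char}
There is $K_0=K_0(c)$ such that, under Assumption~\ref{as:spec}, $\OPT(\G,M)\sim Q_K(\G,M)$ for every constant $K\ge K_0$.
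\end{theorem}

The next three subsections treat the three parts listed in the introduction. Section~\ref{sec:proofs} combines them.

\subsection{Tailored Solvers}
For $h:V\to\mathbb Z$ let $\exc(h)=\sum_{xy\in E}(|h(x)-h(y)|-1)_+$. This is the capacity of a moving cut in the sense of~\cite{HWZ}. A set is \emph{$(h,T)$-stretched} if it meets both $\{h\le0\}$ and $\{h\ge T\}$.

\begin{lemma}\label{lem:cross}
For every constant $K$ there is an integer $T=O(\OPT\cdot\log^2n)$ with the following property. For every $h$ and every family of disjoint $K$-channels, at most $O(\log^2n)\,\exc(h)$ of the cores are $(h,T)$-stretched.
\end{lemma}

\begin{lemma}\label{lem:dual}
Let $T\le n^{O(1)}$ be a positive integer, and let $S_1,S_2,\dots$ be disjoint sets. If for every $h$ at most $\Ot(\exc(h))$ of them are $(h,T)$-stretched, then they have a shortcut of quality $\Ot(T)$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:solver}. Together they give
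\begin{equation}\label{eq:lower}
Q_K(\G,M)\lesssim\OPT(\G,M)\qquad\text{for every constant }K.
\end{equation}

\subsection{Solvers from Sums over Channels}
For a function $h$ on $V$, define its local energy by
\[
\eta[h](x)=\sum_yw_{xy}\min\{1,(h(x)-h(y))^2\}.
\]
For a family of functions, or a vector-valued function, $\eta$ is summed over the members. For vectors $\omega,\nu\ge0$ we write
\[
\omega\dom\nu\quad\text{if}\quad\omega\le\Lambda\nu+L\phi\ \text{ entrywise, for some }\Lambda=\Ot(1)\text{ and }0\le\phi\le\Lambda .
\]
This relation is transitive and is preserved by sums of $\Ot(1)$ terms. For $\nu>0$ the matrix $p^\nu=(L+\nu)^{-1}\nu$ is stochastic. We put $\osc_\nu f(x)=\sum_zp^\nu_{xz}(f(x)-f(z))^2$.

\begin{lemma}\label{lem:analytic}
Let $\nu>0$.
\begin{enumerate}
\item[(a)] If $u>0$ and $(L+\nu)u\ge0$, then $\eta[\ln u]\le3(\nu+L\ln u)$.
\item[(b)] If $\omega\dom\nu$, then every $f$ satisfies $\sum_x\omega_xf(x)^2\lesssim f\tr(L+\nu)f$ and $\sum_x\omega_x\osc_\nu f(x)\lesssim f\tr Lf$.
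\item[(c)] If the rows $x,y$ of $p^\nu$ are at $\ell_1$-distance at most $1$, then $(f(x)-f(y))^2\le4\,\osc_\nu f(x)+4\,\osc_\nu f(y)$.
\end{enumerate}
\end{lemma}

The rows of $p^\nu$ can be compared through random right-hand sides. Let $q=\lceil\log_22n\rceil$ and $r=q^4$. The \emph{test vectors} $\xi_1,\dots,\xi_r$ consist of $q^3$ vectors for each $s\in\{0,\dots,q-1\}$. Their entries are independent, equal to $1+2^s$ with probability $2^{-s-1}$ and to $1$ otherwise.

\begin{lemma}\label{lem:sketch}
If $p,p'$ are probability vectors with $\|p-p'\|_1>1$, then w.h.p.\ some $j$ has $|\ln p\tr\xi_j-\ln (p')\tr\xi_j|\ge1/(192q)$.
\end{lemma}

Lemmas~\ref{lem:analytic} and~\ref{lem:sketch} are proved in Appendix~\ref{app:solver}.

Every auxiliary system $Nu=\zeta$ below has moderate positive entries $\zeta_x$. To \emph{solve} it means to find $\tilde u$, with $O(\log n)$-bit entries, such that $N\tilde u=(1\pm\frac1n)\zeta$ entrywise. Then $N\tilde u\ge0$ holds exactly, and $\tilde u=(1\pm\frac1n)u$ because $N^{-1}\ge0$. Everything the nodes store is defined from these computed vectors.

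\subsubsection{The Inverse Chain and Its Length}
The chain consists of the matrices $M_i=L+\mu_i$ for $0\le i\le d=\lceil2c\log_2n\rceil$, together with maps $Y_i:V\to\mathbb R^r$. We start with $\mu_0(x)=M_{xx}$ and $Y_0(x)=\id(x)\mathbf 1$. Given $\mu_i$, put $\nu_i=\mu_i/(12r)$, draw fresh test vectors, solve $(L+\nu_i)u_j=\nu_i\xi_j$ for $j\le r$, and set
\begin{equation}\label{eq:chain}
Y_{i+1}=400q\,(\ln u_1,\dots,\ln u_r),\qquad \mu_{i+1}=\sum_j\eta[\ln u_j]+\frac{\mu_i}4+\sigma .
\end{equation}

\begin{lemma}\label{lem:chain}
The entries of each $\mu_i$ are moderate, $\mu_i\ge\sigma$, and $\eta[Y_i]\lesssim\mu_i$. For $j\ge i$ we have $\mu_j\dom\mu_i$. Moreover $M_0\sim\mu_0$, $M_{i+1}\sim M_i$ and $M_d\sim M$.
\end{lemma}
\begin{proof}
The bounds $\mu_i\ge\sigma$, $\mu_i\ge4^{-i}n^{-c}$ and $\eta[Y_i]\lesssim\mu_i$ are immediate. Lemma~\ref{lem:analytic}(a) gives $\mu_{i+1}\le\mu_i/2+\sigma+L\phi_i$, where $\phi_i=3\sum_j\ln(2u_j)$ lies between $0$ and $\Ot(1)$. Iterating,
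\begin{equation}\label{eq:iter}
\mu_j\le2^{i-j}\mu_i+2\sigma+L\phi,\qquad0\le\phi\le\Ot(1).
\end{equation}
Hence $\mu_j\dom\mu_i$. Summing~\eqref{eq:iter} over $V$ with $i=0$ gives $\sum_x\mu_j(x)\le3n^{c+1}$.

We have $\mu_0\preceq M_0\preceq3\mu_0$ and $M_i\preceq4M_{i+1}$, and Lemma~\ref{lem:analytic}(b) gives $M_{i+1}\lesssim M_i$. Finally $2^{-d}\mu_0\le n^{-c}$, so $\mu_d\dom\sigma+n^{-c}$. Therefore $M\preceq M_d\lesssim M+n^{-c}I\preceq2M$.
\end{proof}

\subsubsection{Partitions of Unity}
We use the following observation twice. Let $\Theta$ be a family of $[0,1]$-valued functions. Suppose that each node lies in $\Ot(1)$ supports, that $\sum_{\theta\in\Theta}\theta\gtrsim1$, and that $|\theta(x)-\theta(y)|\lesssim\|Y(x)-Y(y)\|_\infty$ for some vector-valued $Y$. Then the normalized family satisfies
\begin{equation}\label{eq:norm}
\eta\Big[\Big\{\theta\big/\textstyle\sum_{\theta'}\theta'\Big\}_{\theta\in\Theta}\Big]\lesssim\eta[Y].
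\end{equation}
Indeed, only $\Ot(1)$ of its members change along an edge $xy$, and each changes by $\Ot(\min\{1,\|Y(x)-Y(y)\|_\infty\})$.

Let $\delta=1/(4r+4)$. For each \emph{shift} $s\in\{0,\dots,r\}$ and each $g\in\mathbb Z^r+4\delta s\mathbf 1$, consider the function $(\frac12-\delta-\|Y_i(x)-g\|_\infty)_+$. A coordinate of $Y_i(x)$ is at distance less than $2\delta$ from $\mathbb Z+\frac12+4\delta s$ for at most one $s$. So at every node one of these functions is at least $\delta$. Let $\Psi_i$ be the normalized family. It has three properties.
\begin{enumerate}
\item[(P1)] $\eta[\Psi_i]\lesssim\mu_i$, by~\eqref{eq:norm}.
\item[(P2)] Distinct supports with the same shift are more than $2\delta$ apart under $Y_i$.
\item[(P3)] Supports have $Y_i$-diameter less than $1$. For $i=0$ they are therefore single nodes. For $i\ge1$, Lemma~\ref{lem:sketch} shows that w.h.p.\ any two nodes in one support satisfy the hypothesis of Lemma~\ref{lem:analytic}(c) with $\nu=\nu_{i-1}$.
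\end{enumerate}

The supports of $\Psi_i$ need not be cores of channels, so~\eqref{eq:lower} says nothing about the cost of summing over them. We refine them with a second partition, constructed in Appendix~\ref{app:solver}.

\begin{lemma}\label{lem:channels}
Let $i<d$. By solving $\Ot(1)$ systems in a locally known SDDM matrix $N\sim M_i$ on $\G$, the nodes compute w.h.p.\ a partition of unity $\mathcal X_i$ made of $\Ot(1)$ \emph{layers}, with the following properties.
\begin{enumerate}
\item[(a)] The supports in each layer are cores of disjoint $K_0$-channels, where $K_0=K_0(c)$. The nodes of a support know a common $O(\log n)$-bit name for it.
\item[(b)] Each coordinate of $Y_i$ and $Y_{i+1}$ varies by at most $\delta$ on each support.
\item[(c)] $\eta[\mathcal X_i]\dom\mu_{i+1}$.
\end{enumerate}
\end{lemma}

\subsubsection{The ``Crude'' Solver}
A subset of a set $S$ is \emph{closed} if no edge of $\G$ joins it to the rest of $S$. A \emph{grouping} of a layer partitions each support into closed \emph{groups}. Fix any grouping of each layer of $\mathcal X_i$, and replace each function by its restrictions to the groups. This does not change $\eta[\mathcal X_i]$.

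Let $\mathcal F_i$ be the family of nonzero products $F=\chi\psi\psi'$ with $\chi\in\mathcal X_i$, $\psi\in\Psi_i$ and $\psi'\in\Psi_{i+1}$. Put $Z_0=\mu_0^{-1}$. For $1\le j\le d$ put
\[
Z_j=\sum_{i<j}\sum_{F\in\mathcal F_i}\frac{FF\tr}{\omega_F},\qquad
\omega_F=\sum_{x\in\supp F}\omega_{ij}(x),\qquad
\omega_{ij}=3\big(\eta[\mathcal X_i]+\eta[\Psi_i]+\eta[\Psi_{i+1}]\big)+\mu_j .
\]

\begin{lemma}\label{lem:crude}
W.h.p.\ $Z_j\sim M_j^{-1}$. Applying $Z_j$ takes $\Ot(1)$ \emph{summations}, where a summation delivers to every group of one layer the sum of values held by its nodes.
\end{lemma}
\begin{proof}
By (P2) and Lemma~\ref{lem:channels}(b), a group meets at most one $\psi$ and one $\psi'$ of each shift. So for each layer and each pair of shifts, one summation computes all the $\omega_F$ and another computes all the $F\tr b$. This proves the second statement.

\emph{Upper bound.} The three factors of $F$ take values in $[0,1]$, so $\|F\|_{M_j}^2\le\omega_F$. Each node, and hence each edge, meets $\Ot(1)$ supports. Therefore
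\[
\|Z_jb\|_{M_j}^2\lesssim\sum_F(F\tr b)^2/\omega_F=b\tr Z_jb\le\|b\|_{M_j^{-1}}\|Z_jb\|_{M_j},
\]
which gives $Z_j\lesssim M_j^{-1}$.

\emph{Lower bound.} Fix $f$. Put $o_0=0$, $o_i=\osc_{\nu_{i-1}}f$ for $0<i<j$, and $o_j=f^2$. For $\psi\in\Psi_i$ with $i<j$, let $f_\psi$ be the value of $f$ at a minimizer of $o_i$ on $\supp\,\psi$. For $\psi\in\Psi_j$ let $f_\psi=0$. By (P3),
\[
(f(x)-f_\psi)^2\le8o_i(x)\qquad\text{for }\psi\in\Psi_i,\ x\in\supp\,\psi .
\]
The functions $f_i=\sum_{\psi\in\Psi_i}f_\psi\psi$ satisfy $f_0=f$ and $f_j=0$. All three families sum to one, so
\[
f=\sum_{i<j}(f_i-f_{i+1})=\sum_{i<j}\sum_{F\in\mathcal F_i}a_FF,\qquad a_{\chi\psi\psi'}=f_\psi-f_{\psi'} .
\]
On $\supp F$ we have $a_F^2\le16(o_i+o_{i+1})$. Hence
\[
\sum_Fa_F^2\omega_F\lesssim\sum_{i<j}\sum_x\omega_{ij}(x)\big(o_i(x)+o_{i+1}(x)\big)\lesssim f\tr M_jf .
\]
The last step is Lemma~\ref{lem:analytic}(b). It applies because (P1) and Lemmas~\ref{lem:chain} and~\ref{lem:channels}(c) give $\omega_{ij}\dom\mu_{i+1}$, and $\mu_{i+1}\dom\nu_l$ for every $l\le i$.

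Now take $f=M_j^{-1}b$. By Cauchy--Schwarz,
\[
(b\tr f)^2\le\Big(\sum_Fa_F^2\omega_F\Big)\,b\tr Z_jb\lesssim(b\tr f)\,b\tr Z_jb .
\]
Thus $M_j^{-1}\lesssim Z_j$.
\end{proof}

\subsubsection{The ``Exact'' Solver}
Suppose $\Lambda^{-1}N^{-1}\preceq Z_j\preceq\Lambda N^{-1}$ for a known $\Lambda=\Ot(1)$. The Richardson step $y\leftarrow y+\Lambda^{-1}Z_j(b-Ny)$ contracts the error by a factor $1-\Lambda^{-2}$ in the $N$-norm. So $\Ot(1)$ steps reach any inverse-polynomial accuracy. All the $\omega_F$ are moderate, so rounding messages to $O(\log n)$ bits perturbs a step by an inverse polynomial of our choice. Each level of the chain can therefore be built using the previous one, as in Algorithm~\ref{alg}.

\begin{algorithm}[h]
\caption{$\mathrm{ChannelSolve}(M,b)$}\label{alg}
\begin{algorithmic}[1]
\FOR{$i=0$ to $d-1$}
\STATE Compute $Y_{i+1}$ and $\mu_{i+1}$ by~\eqref{eq:chain}, using $Z_i$ to precondition $L+\nu_i\sim M_i$.
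\STATE Compute $\mathcal X_i$ by Lemma~\ref{lem:channels}, using $Z_i$ to precondition $N\sim M_i$.
\STATE Find a grouping of each layer of $\mathcal X_i$. This defines $Z_{i+1}$.
\ENDFOR
\STATE Solve $Mx=b$, using $Z_d$ to precondition $M\sim M_d$.
\end{algorithmic}
\end{algorithm}

We have shown the following.

\begin{lemma}\label{lem:exact}
Algorithm~\ref{alg} uses $\Ot(1)$ rounds between neighbors, $\Ot(1)$ groupings and $\Ot(1)$ summations. Whichever groupings are used, w.h.p.\ it reaches the accuracy of Theorem~\ref{thm:main}, and the supports in each layer have a shortcut of quality $Q_{K_0}(\G,M)$.
\end{lemma}

\subsection{Summation on Unknown Networks}
The nodes do not know the shortcuts of Lemma~\ref{lem:exact}. We now show that their existence is enough. Put
\[
\rho=2^{\lceil\log^{1/2}n\rceil},\qquad k=2^{\lceil\log^{3/4}n\rceil}.
\]
We work with multigraphs $H$ on $V$ that have $n^{O(1)}$ edges. An \emph{$H$-round} sends one message each way over every edge of $H$. A \emph{port} is a named virtual vertex hosted by a node.

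\begin{lemma}\label{lem:router}
Let $\mathcal P$ be a set of $n^{O(1)}$ ports and let $1\le\gamma\le k^{O(1)}$ be an integer. In $k^{O(1)}$ $H$-rounds the nodes compute w.h.p.:
\begin{enumerate}
\item[(a)] a graph $W$ on $\mathcal P$ whose edges are realized by paths in $H$ with at most $2k$ hops and congestion $\Ot(\gamma)$;
\item[(b)] $\rho$ partitions of $\mathcal P$ into \emph{routers}, each a single port or a subgraph of $W$ of conductance $\rho^{-O(1)}$;
\item[(c)] a set of $\Ot(|\mathcal P|/\rho)$ \emph{bad} ports, and weights $y\ge0$ on the edges of $H$ with total $\Ot(|\mathcal P|/\gamma)$.
\end{enumerate}
If two ports are not bad and their hosts are joined by a path with at most $k$ hops and $y$-weight at most $1$, then they lie in a common router.
\end{lemma}

The proof is in Appendix~\ref{app:route}. Its cost is polynomial in the number of hops, so we cannot apply it directly to long trees. We first shorten the trees, still without knowing them.

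\begin{lemma}\label{lem:shorten}
There is $\beta=\rho^{O(1)}$ with the following property. In $k^{O(1)}$ $H$-rounds the nodes compute w.h.p.\ a multigraph $H'$ on $V$ whose edges are realized by paths in $H$ with at most $2k$ hops and congestion at most $\beta$. Fix in advance at most $n$ trees in $H$, of diameter at most $T$ and congestion at most $C$. Then w.h.p.\ their vertex sets are contained in trees of $H'$ of diameter at most $\beta\lceil T/k\rceil$ and congestion at most $\beta C$.
\end{lemma}
\begin{proof}
Regard each edge of $H$ as a port hosted by one of its ends, and let $\mathcal P_0$ be the set of all edges. Apply Lemma~\ref{lem:router} to $\mathcal P_i$ with $\gamma=\rho$, obtaining $W_i$ and weights $y$. Let $\mathcal P_{i+1}$ contain the bad ports, and also each edge $e$ of $H$ independently with probability $\min\{1,y_e\log^2n\}$. Then $\mathbb E|\mathcal P_{i+1}|\lesssim|\mathcal P_i|/\rho$, so w.h.p.\ $\mathcal P_l$ is empty for a fixed $l=O(\log^{1/2}n)$. Let $H'$ be the union of $H$ and all the $W_i$, with ports replaced by their hosts.

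The given trees have at most $n^3$ subpaths. So w.h.p.\ each subpath whose weight at level $i$ exceeds $1$ contains an edge of $\mathcal P_{i+1}$.

We enlarge each tree as follows. In every router, arrange the ports that are edges of this tree into a balanced binary tree, and join adjacent ports by the paths of (T5). In one router each port occurs in at most $3C$ pairs, and each edge of $W_i$ lies in at most $\rho$ routers. So the enlarged subgraphs have congestion $\rho^{O(1)}C$. Two ports of one tree that share a router are now within $a=\rho^{O(1)}$ hops of each other.

Consider the subpaths of the given trees that have at most $k$ hops and avoid $\mathcal P_i\cup\dots\cup\mathcal P_l$. Let $s_i$ be the largest distance, in the enlarged subgraph, between the ends of such a subpath. Then $s_0=0$.

Take a subpath counted by $s_{i+1}$ that meets $\mathcal P_i$, and let $e,e'$ be its first and last edges in $\mathcal P_i$. It avoids $\mathcal P_{i+1}$, so $e$ and $e'$ are not bad and its weight at level $i$ is at most $1$. Hence $e$ and $e'$ share a router. The portions before $e$ and after $e'$ are counted by $s_i$. Thus $s_{i+1}\le2s_i+a+2$, and $s_l\le2^l(a+2)=\rho^{O(1)}$.

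Every subpath with at most $k$ hops is counted by $s_l$. So any two vertices of a given tree are within $s_l\lceil T/k\rceil$ hops in its enlargement. A pruned breadth-first tree completes the proof.
\end{proof}

\begin{lemma}\label{lem:group}
Suppose the nodes are given an integer $T\le2n$ and disjoint sets $S_1,S_2,\dots$, each node knowing the name of its set. In $k^{O(1)}T$ rounds, w.h.p., they form disjoint closed groups inside these sets, and each node of a set that is left without a group learns this. Afterwards, a summation over the groups takes $k^{O(1)}T$ rounds. If the sets have a shortcut of quality $T$, then w.h.p.\ no node is left without a group.
\end{lemma}
\begin{proof}
\emph{Shortening.} Let $H_0$ be $\G$ with every edge repeated $T$ times. The shortcut, if it exists, has congestion $1$ in $H_0$. Obtain $H_{j+1}$ from $H_j$ by Lemma~\ref{lem:shorten}. Put $T_0=T$ and $T_{j+1}=\beta\lceil T_j/k\rceil$, and stop at the first $J$ with $T_J\le k$.

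Until then $T_{j+1}\le2\beta T_j/k$, so $(k/2\beta)^J\le T$. This gives $J=O(\log^{1/4}n)$ and $C:=\beta^J=k^{O(1)}$. If the shortcut exists, the sets lie in trees $\mathcal T_i$ of $H_J$ with diameter at most $k$ and congestion at most $C$.

For $j\le J$, the edges of $H_j$ are walks in $\G$ of length at most $(2k)^J\le(4\beta)^JT$ and congestion at most $\beta^JT$. A packet follows such a walk by carrying one edge name per level. By (T2), an $H_j$-round costs $k^{O(1)}T$ rounds of $\G$.

\emph{Merging.} Give each edge of $\G$ inside a set a random string of $O(\log n)$ bits. Each node of a set creates an active \emph{token}. It holds the name of the set and a checksum, the XOR of the strings at that node. Merging tokens takes the XOR of their checksums.

The nodes represented by a token form a closed set exactly when its checksum is zero. This holds w.h.p.\ for all tokens, by a union bound over the run in which closedness is tested exactly, since that run is independent of the strings.

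A \emph{phase} applies Lemma~\ref{lem:router} in $H_J$, with the active tokens as ports and $\gamma=\rho C$. It then goes through the $\rho$ partitions in turn. In each router, the still active tokens of one set are merged into one of them, which stays at its host. To do this, the router numbers its ports along a breadth-first tree, sorts the tokens by name with a sorting network, and takes segmented prefix sums. This needs $\Ot(1)$ calls to (T4). At the end of the phase, every token with checksum zero retires and its nodes become a group.

We run $O(\log n)$ phases. Replaying the merges forward and then backward performs a summation, and also tells each node whether its token retired.

\emph{Progress.} Assume the shortcut exists, and let a phase start with $m$ active tokens. A token that ends the phase alone in its set represents the complement of some closed groups, so it retires.

Two surviving tokens of $S_i$ never shared a router. If neither is bad, the path between them in $\mathcal T_i$ therefore has $y$-weight more than $1$. By an Euler tour, $g\ge2$ survivors that are not bad force $2y(\mathcal T_i)\ge g$. Hence at most $2y(\mathcal T_i)+2b_i$ tokens of $S_i$ stay active, where $b_i$ counts its bad ports. Summing over $i$ gives $\Ot(Cm/\gamma+m/\rho)\le m/2$. So every token retires within $O(\log n)$ phases.
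\end{proof}

\subsection{Proofs of the Theorems}\label{sec:proofs}
\begin{proof}[Proof of Theorem~\ref{thm:char}]
One direction is~\eqref{eq:lower}. For the other, a tailored protocol stores a successful outcome of the loop in Algorithm~\ref{alg}, with whole supports as groups, together with their shortcuts. By Lemma~\ref{lem:exact} and (T2), it solves any system in $\Ot(Q_{K_0})$ rounds. Finally, $Q_{K_0}\le Q_K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $T=1,2,4,\dots$, run Algorithm~\ref{alg} with Lemma~\ref{lem:group} on a fixed schedule of $R_T=k^{O(1)}T$ rounds. A node that is left without a group raises an alarm and carries on with arbitrary values. Afterwards, alarms are flooded for $R_T$ rounds. A node that has no output yet and hears no alarm outputs its value.

To see that these outputs are correct, consider an ideal run with the same random bits. In it, the leftover nodes of each support form one more group, whose sums are supplied by an oracle. That group is closed, so the ideal run is correct w.h.p.\ by Lemma~\ref{lem:exact}. A difference between the two runs can start only at a node that has raised an alarm, and it spreads by one hop per round. A node that hears no alarm therefore outputs its ideal value.

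Once $T\ge Q_{K_0}$, w.h.p.\ there are no alarms. By~\eqref{eq:lower}, the total number of rounds up to that point is $k^{O(1)}\OPT(\G,M)$.

To make communication stop, begin each attempt by letting the nodes without an output wake all nodes within distance $2R_T$. Only awake nodes take part. During the next $2R_T$ rounds, a node without an output sees exactly what it would see if the whole network took part, so the analysis is unchanged. When every node has an output, nobody is woken again.
\end{proof}

\subsection{Comparison to Existing Literature}\label{sec:comp}
Every correct CONGEST solver can serve as a tailored one, so Theorem~\ref{thm:main} matches each of them up to $n^{o(1)}$.

The core of a channel lies in one component of $\G[U]$, so $Q_K=O(\SQ(\G))$. Our algorithm therefore takes $n^{o(1)}\SQ(\G)$ rounds on unknown networks, where~\cite{ALHZG} needs $n^{o(1)}\mathrm{poly}(\SQ(\G))$. On the $R$-hop power of the graph of $M$, a tailored protocol performs $R$ Chebyshev steps in $O(1)$ rounds. There we obtain $n^{o(1)}(1+\sqrt\kappa/R)$ rounds. The corresponding term in~\cite{TBJ} is $\kappa/R$, though that paper also counts local operations and we do not.

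Universal optimality~\cite{HWZ} fixes the network and takes the worst case over all inputs, including the weights. Our benchmark fixes the weights too.

Several of our ingredients have earlier sources.
\begin{itemize}
\item Lemma~\ref{lem:cross} combines the simulation argument of~\cite{DS,HWZ} with the loop expansion of determinants~\cite{LeJan}. Lemma~\ref{lem:dual} is a version for trees of the duality between moving cuts and routing~\cite{HWZ}.
\item The operator $Z_j$ is an additive multilevel preconditioner in the sense of~\cite{BPX}, and building coarse spaces from test vectors is the idea of bootstrap multigrid~\cite{BAMG}. Chains with a shrinking diagonal appear in~\cite{KLMMS}, products of consecutive partitions in~\cite{RGHZL}, and clustering by exponential variables in~\cite{MPX}. Lemma~\ref{lem:analytic}(a) is a discrete form of Moser's logarithmic estimate.
\item Lemmas~\ref{lem:router} and~\ref{lem:shorten} are distributed variants of length-constrained expander decompositions~\cite{HRG} and low-step flow emulators~\cite{HHLRS}. They use the cutmatches of~\cite{HHS}, the entropy potential of~\cite{KKOV} and the path sampling of~\cite{LPP}.
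\end{itemize}
To our knowledge, Theorem~\ref{thm:main} is new, as are its use of channels and the chain~\eqref{eq:chain}.

\textbf{Special Cases:} Take $m$ paths with $m$ nodes each. Join the $j$th node of every path to a hub $j$, and make the hubs the leaves of a balanced binary tree. This is essentially the network of~\cite{DS}, and its paths have no shortcut of quality below $\widetilde\Omega(\sqrt n)$. Let $M$ be its Laplacian plus $1$ at the root.

\emph{Unit weights.} Here $\SQ(\G)$ and $\sqrt\kappa$ are both $\widetilde\Omega(\sqrt n)$. However, deleting the path edges and joining consecutive hubs with weight $m$ changes $M$ by only a constant factor in the Loewner order. In the new matrix the path nodes are pendant and can be eliminated at once. Each subtree then meets the rest of the graph only at its root and its two extreme hubs. Gaussian elimination along the tree gives $\OPT=O(\log n)$. So our algorithm takes $n^{o(1)}$ rounds, without being told about this structure.

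\emph{Heavy paths.} Give the path edges weight $m^4$. For a path $U$, every entry of $M_U^{-1}$ is within $m^{-2}$ of $1/m$. Each path is now a channel, and Theorem~\ref{thm:char} gives $\OPT=\widetilde\Theta(\sqrt n)$ on the same network.

\section{Distributed Newton Method for Network Flow Optimization}

\subsection{Network Flow Optimization}
Orient the edges of $\G$ and fix a reference node. Let $B$ be the incidence matrix without the row of that node, whose conservation constraint is redundant. As in~\cite{TBJ}, we minimize $\sum_e\Phi_e(x_e)$ subject to $Bx=b$. Each node knows its demand and the costs of its edges.

\begin{assumption}\label{as:cost}
For each edge, $n^{-c}\le\gamma_e\le\Phi_e''\le\Gamma_e\le n^c$, $|\Phi_e'(0)|\le n^c$, and $1/\Phi_e''$ is $n^c$-Lipschitz. The nodes know a number $\vartheta\le n^{2c}$ with $\Gamma_e/\gamma_e\le\vartheta$ for all $e$.
\end{assumption}

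Dual variables $\lambda$ determine the flows locally through $x_e(\lambda)=(\Phi_e')^{-1}((B\tr\lambda)_e)$. The optimum $\lambda^\star$ solves $g(\lambda)=b$, where $g(\lambda)=Bx(\lambda)$. The dual Hessian is $H(\lambda)=B\,\mathrm{diag}(1/\Phi_e''(x_e(\lambda)))\,B\tr$.

Fix a constant $c'$ that is large in terms of $c$. A protocol \emph{solves} the problem if, for every $b$ with $\|b\|_2\le n^{c'}$, it finds $\lambda$ with $\|\lambda-\lambda^\star\|_2\le n^{-c'}$. Let $\OPT(\G,\Phi)\ge1$ be the fewest rounds in which a protocol tailored to $\G$ and to all the costs does so with probability at least $\frac23$.

\subsection{Convergence Guarantees}
\begin{theorem}\label{thm:flow}
Under Assumption~\ref{as:cost}, one CONGEST algorithm with no knowledge of the topology solves the network flow problem w.h.p.\ in $\vartheta^2\,2^{O(\log^{3/4}n)}\,\OPT(\G,\Phi)$ rounds.
\end{theorem}
\begin{proof}
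Let $H_0=H(0)$, padded with a diagonal entry $1$ at the reference node. It is SDDM and satisfies Assumption~\ref{as:spec} with constant $c+2$. Also $\vartheta^{-1}H_0\preceq H(\lambda)\preceq\vartheta H_0$ for all $\lambda$.

Starting from $\lambda=0$, use the damped Newton iteration with frozen Hessian,
\[
\lambda\leftarrow\lambda-\vartheta^{-1}H_0^{-1}(g(\lambda)-b).
\]
A step multiplies the error by $I-\vartheta^{-1}H_0^{-1}\bar H$, where $\bar H$ is an average of Hessians. This contracts by $1-\vartheta^{-2}$ in the $H_0$-norm. So $O(\vartheta^2\log n)$ steps, each of inverse-polynomial accuracy, are enough. Apply the doubling and alarms from the proof of Theorem~\ref{thm:main} to the whole iteration. It then takes $\vartheta^2k^{O(1)}\OPT(\G,H_0)$ rounds.

It remains to show $\OPT(\G,H_0)\le\OPT(\G,\Phi)$. Given $a$ with $\|a\|_{H_0^{-1}}\le1$, run the tailored flow protocol on $b=g(0)+\tau a$, where $\tau=n^{-c'/2}$. Then $\bar H\lambda^\star=\tau a$, with $\bar H$ the average Hessian between $0$ and $\lambda^\star$. Hence $\|\lambda^\star\|_2\le\tau n^{O(c)}$, and the Lipschitz condition gives $\|\bar H-H_0\|_2\le\tau n^{O(c)}$. The output divided by $\tau$ is therefore within $\tau n^{O(c)}\le\frac12$ of $H_0^{-1}a$ in the $H_0$-norm.
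\end{proof}

\section{Conclusion}
For SDDM systems with polynomially bounded spectrum, advance knowledge of the whole network and the whole matrix saves at most a factor $2^{O(\log^{3/4}n)}$ in rounds. The same is true of network flow under Assumption~\ref{as:cost} with bounded $\vartheta$. The result is asymptotic, and we make no claim about practical running times. Only Lemma~\ref{lem:group} loses more than a polylogarithmic factor. We do not know how much of that loss is necessary.

\appendix
\section{SDDM Solver Proofs}\label{app:solver}

\begin{proof}[Proof of Lemma~\ref{lem:cross}]
For $U\subseteq V$, give $\mathbb R^U$ the inner product $\langle a,a'\rangle=a\tr M_U^{-1}a'$. For disjoint sets $X,X'$, let $s_1\ge s_2\ge\cdots$ be the cosines of the principal angles between $\mathbb R^{X\cap U}$ and $\mathbb R^{X'\cap U}$. Put $I_U(X,X')=-\sum_j\ln(1-s_j^2)$. We prove three claims.

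\begin{claim}{1}
If $U_1,U_2,\dots$ are disjoint, then $\sum_iI_{U_i}(X,X')\le I_V(X,X')$.
\end{claim}
Let $\Gamma=M_U^{-1}$, and intersect $X$ and $X'$ with $U$. Then $\prod_j(1-s_j^2)=\det\Gamma_{X\cup X'}/(\det\Gamma_X\det\Gamma_{X'})$. Jacobi's identity $\det\Gamma_X=\det M_{U\setminus X}/\det M_U$ gives
\[
I_U=\ln\det M_{U\setminus X}+\ln\det M_{U\setminus X'}-\ln\det M_U-\ln\det M_{U\setminus(X\cup X')}.
\]
Expand each term by $\ln\det M_S=\sum_{x\in S}\ln D_{xx}-\sum_{j\ge1}\frac1j\mathrm{tr}\,(D_S^{-1}A_S)^j$. The diagonal terms cancel. By inclusion--exclusion, $I_U$ is the total weight of the closed walks in $U$ that visit both $X$ and $X'$. These weights are nonnegative and do not depend on $U$, which proves the claim.

\begin{claim}{2}
There is an integer $\tau=O(\OPT\cdot\log n)$ such that, for all $h$ and $t$, the sets $X=\{h=t\}$ and $X'=\{h=t+\tau\}$ satisfy $I_V(X,X')\le O(\log^2n)\,\exc(h)+2/n$.
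\end{claim}
Take an optimal tailored protocol. Clip its outputs to $[-2n^c,2n^c]$ and round them to multiples of $n^{-c-1}$. A successful run then has error at most $0.6$, and the nodes can compute its residual in $O(1)$ rounds. Repeating it $J$ times on rescaled residuals gives error at most $0.6^J$ with probability at least $(2/3)^J$. Put $R=\lfloor0.6^{-J}n^{-2}\rfloor$, and choose $J=O(\log n)$ so that $(2/3)^J\ge2/R$. Let $\tau$ be one more than the number of rounds of the repeated protocol.

Let $m$ be the number of cosines $s_j\ge1/n$, and suppose $m\ge1$. Let $\alpha_j\in\mathbb R^X$ and $\alpha_j'\in\mathbb R^{X'}$ be the orthonormal principal vectors. For $a\in\{1,\dots,R\}^m$, use the input $b=\sum_ja_j\alpha_j/(R\sqrt n)$. It has $\|x^\star\|_M\le1$ and
\[
(\alpha'_j)\tr x^\star=s_ja_j/(R\sqrt n).
\]
An error of $1/(Rn^2)$ in the $M$-norm changes this number by at most $1/(Rn^2)$. So a successful output on $X'$ determines $a$. For some fixed random bits, at least $2R^{m-1}\ge2^m$ inputs succeed.

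Fix those bits and assume $t=0$. Only nodes with $h=0$ have inputs that depend on $a$. Call a message \emph{fast} if it is sent in round $i$ from a node with $h<i$ to a node with $h>i$. By induction on $i$, the fast messages determine the states of all nodes with $h>i$ after round $i$. They therefore determine the output on $X'$.

An edge $xy$ carries at most $(|h(x)-h(y)|-1)_+$ fast messages. Hence $m=O(\log n)\,\exc(h)$.

If $\alpha,\alpha'$ have disjoint supports, then $\|\alpha-\alpha'\|_{M^{-1}}^2\ge n^{-c}\|\alpha\|_2^2\ge n^{-2c}\|\alpha\|_{M^{-1}}^2$. So $1-s_1^2\ge n^{-2c}$, and each of the first $m$ cosines contributes at most $2c\ln n$ to $I_V$. The others contribute at most $2/n$ in total. This proves the claim.

Now let $l=2\lceil(K+c)\log_2n\rceil$, $T=l\tau$ and $X_t=\{h=t\tau\}$.

\begin{claim}{3}
Let $(S,U)$ be a $K$-channel whose core is $(h,T)$-stretched, and suppose $h$ changes by at most $1$ along every edge inside $U$. Then $I_U(X_t,X_{t+1})\ge\ln\frac43$ for at least half of the indices $0\le t<l$.
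\end{claim}
Let $\Pi_t$ be the orthogonal projection onto $\mathbb R^{X_t\cap U}$, and let $a$ be supported on $\{h\le t\tau\}$. The function $f=M_U^{-1}(a-\Pi_ta)$ vanishes on $X_t\cap U$. The set $U'=U\cap\{h>t\tau\}$ has no other neighbors in $U$, so $M_{U'}f_{U'}=0$ and $f$ vanishes on $U'$ as well. Thus $\langle a,e_z\rangle=\langle\Pi_ta,e_z\rangle$ whenever $h(z)\ge t\tau$.

Take $x,z\in S$ with $h(x)\le0$ and $h(z)\ge T$. Then
\[
n^{-K}\le\langle e_x,e_z\rangle=\langle\Pi_l\cdots\Pi_0e_x,e_z\rangle\le n^c\prod_{t<l}s_1(X_t,X_{t+1}).
\]
So at most $l/2$ of the factors are below $\frac12$, which proves the claim.

Among disjoint channels, at most $\exc(h)$ contain an edge along which $h$ changes by more than $1$. Suppose $N$ of the others have stretched cores. By Claim~3, one index $t$ serves at least $N/2$ of them. Claims~1 and~2 then give $\frac N2\ln\frac43\le O(\log^2n)\,\exc(h)+2/n$. Since $N$ is an integer and $n$ is large, $N=O(\log^2n)\,\exc(h)$.
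\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
Let $y\ge0$ be edge prices with total $1$. We construct trees of diameter $\Ot(T)$ and total price $\Ot(T)$. By the minimax theorem, there is then a distribution on systems of such trees in which every edge has expected congestion $\Ot(T)$. Drawing each tree independently from its marginal and applying a Chernoff bound proves the lemma.

Let $\Delta=O(T\log n)$ be the diameter bound in (T1). Define edge lengths
\[
\ell_j(e)=1+\lfloor2^{j-2}(y_e+1/|E|)\rfloor .
\]
They increase with $j$, $\ell_0\equiv1$, and $\ell_J>\Delta$ for some $J=O(\log n)$. For each $i$ choose $N_{i0}\subseteq\dots\subseteq N_{iJ}=S_i$, where $N_{ij}$ is a maximal subset of $S_i$ with pairwise $\ell_j$-distances above $\Delta$. Let $X_j$ be the union of those $N_{ij}$ that have at least two points.

By (T1), there is a partition into sets of $\ell_j$-diameter at most $\Delta$ in which at least half of the points of $X_j$ are \emph{padded}, meaning that their ball of radius $T$ lies in their own set. Let $P$ be a set of this partition that has padded points. Let $h$ be the $\ell_j$-distance to those points, truncated at $T$. Then $h=T$ outside $P$, so $\exc(h)$ is at most the sum of $\ell_j(e)-1$ over the edges touching $P$.

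The padded points of $X_j$ in $P$ belong to different sets $S_i$, and each of these sets is $(h,T)$-stretched. Summing over $P$ gives
\[
|X_j|\lesssim\sum_e(\ell_j(e)-1)\le2^j .
\]
For $j=0$ the sum is zero, so each $N_{i0}$ is a single point.

Join each point of $N_{ij}\setminus N_{i,j-1}\subseteq X_j$ to $N_{i,j-1}$ by a path of $\ell_{j-1}$-length at most $\Delta$. This path has at most $\Delta$ hops and price at most $2^{3-j}\Delta$. For each $i$, a breadth-first tree of the union of its paths has diameter at most $2J\Delta$. The total price is $\Ot(J\Delta)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:analytic}]
(a) We have $e^t-1-t\ge\frac13\min\{1,t^2\}$ for all real $t$. With $t_y=\ln u(y)-\ln u(x)$,
\[
\sum_yw_{xy}(e^{t_y}-1-t_y)=-\frac{(Lu)(x)}{u(x)}+(L\ln u)(x)\le\nu_x+(L\ln u)(x).
\]

(b) From $\omega\le(L+\nu)(\phi+\Lambda\mathbf 1)$ we get $(L+\nu)^{-1}\omega\le2\Lambda\mathbf 1$. So the nonnegative matrix $(L+\nu)^{-1}\mathrm{diag}(\omega)$ has spectral radius at most $2\Lambda$. This is the first inequality.

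For the second, put $h=p^\nu f$, $g=f-h$ and $v=p^\nu(f^2)-h^2$, so that $\osc_\nu f=g^2+v$. Since $(L+\nu)g=Lf$, Cauchy--Schwarz gives $g\tr(L+\nu)g\le f\tr Lf$. The first inequality therefore bounds the term $g^2$.

Using $Lh=\nu g$, we compute
\[
((L+\nu)v)(x)=\nu_xg(x)^2+\sum_yw_{xy}(h(x)-h(y))^2\ \ge0 .
\]
The function $h$ minimizes $h\tr Lh+\sum_x\nu_x(f(x)-h(x))^2$, so these numbers sum to at most $2f\tr Lf$. Hence $\omega\tr v=((L+\nu)^{-1}\omega)\tr(L+\nu)v\le4\Lambda f\tr Lf$.

(c) Multiply $(f(x)-f(y))^2\le2(f(x)-f(z))^2+2(f(y)-f(z))^2$ by $\min\{p^\nu_{xz},p^\nu_{yz}\}$ and sum over $z$. These weights total at least $\frac12$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sketch}]
Let $a=p-p'$. Entries with $|a_z|\le2^{-q}$ contribute at most $\frac12$ to $\|a\|_1$. So for some $s<q$, the set $X=\{z:2^{-s-1}<|a_z|\le2^{-s}\}$ has $|X|2^{-s}\ge1/(2q)$.

Generate a test vector $\xi$ for this $s$ by marking each node with probability $2^{-s}$, then tossing a fair coin for each marked node. Some node of $X$ is marked with probability at least $1/(4q)$, and its coin changes $a\tr\xi$ by more than $\frac12$. Hence $|a\tr\xi|\ge\frac14$ with probability at least $1/(8q)$.

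Also $\mathbb E\,(p+p')\tr\xi=3$, so $(p+p')\tr\xi>48q$ with probability at most $1/(16q)$. Thus $\xi$ has the required property with probability at least $1/(16q)$, and there are $q^3$ independent trials.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:channels}]
\emph{The matrix.} Let $\mathcal H$ consist of the coordinates of $Y_i$ and $Y_{i+1}$, multiplied by $\delta^{-1}\log^2n$. Call an edge \emph{steep} if some $h\in\mathcal H$ changes by more than $1$ along it. Let $L'$ be the Laplacian of the other edges, and put
\[
\bar\mu=\mu_{i+1}+2\eta[\mathcal H],\qquad N=L'+\bar\mu .
\]
By Lemma~\ref{lem:chain} and $\mu_i\le4\mu_{i+1}$, we have $\bar\mu\sim\mu_{i+1}$. The steep edges at $x$ have total weight at most $\eta[\mathcal H](x)\le\bar\mu_x/2$. Hence $N\preceq L+\bar\mu\preceq2N$, so $N\sim M_i$. Also $N\ge M$ entrywise, so $0\le N_U^{-1}\le M_U^{-1}$ entrywise for every $U$.

\emph{One layer.} View identifiers as vectors in $\{0,1\}^m$, where $m=O(\log n)$. Each node draws a standard exponential variable $E_z$ and sets $\zeta_z=E_z^{-2}$. W.h.p.\ all these numbers are moderate. Solve $Nv=\zeta$, and for each $l\le m$ solve $(Nv_l)(z)=\zeta_z(1+\id(z)_l)$. The solutions are moderate as well. Define
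\[
t(x)=\big(v_l(x)/v(x)-1\big)_{l\le m},\qquad \theta_a(x)=\big(1-4\|t(x)-a\|_1\big)_+\quad(a\in\{0,1\}^m).
\]
For exact solutions, $t(x)=\sum_z\pi_x(z)\,\id(z)$, where $\pi_x(z)=N^{-1}_{xz}\zeta_z/v(x)$ is a probability vector. So $\|t(x)-a\|_1$ lies between $1$ and $m$ times the $\pi_x$-mass of the identifiers other than $a$. Inexact solves change this norm by $O(m/n)$.

Thus $\theta_a(x)>0$ implies that $a=\id(z)$ for a node $z$ with $\pi_x(z)>\frac23$. We write $S_z$ for this support and name it $\id(z)$. We take $q^2$ independent layers and normalize all their functions together to get $\mathcal X_i$.

\emph{Covering.} Fix $x$. Let $\alpha_z$ be proportional to $(N^{-1}_{xz})^{1/2}$, with sum $1$. The variables $\tau_z=E_z/\alpha_z$ are independent exponentials with rates $\alpha_z$, and $\pi_x(z)$ is proportional to $\tau_z^{-2}$. Put $\tau=(32m)^{-1/2}$.

The event that $\tau_z\le\tau$ and $\tau_y>1$ for all $y\ne z$ has probability at least $\alpha_z\tau/e$. These events are disjoint for different $z$. Given one of them, $\sum_{y\ne z}\tau_y^{-2}$ has mean at most $\sum_y\alpha_y\int_1^\infty u^{-2}\,du=1$. So with conditional probability at least $\frac12$ we have $1-\pi_x(z)\le2\tau^2=1/(16m)$, and then $\theta_{\id(z)}(x)\ge\frac12$.

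One layer therefore succeeds at $x$ with probability at least $\tau/(2e)$. W.h.p.\ the functions of all the layers sum to at least $\frac12$ at every node.

(a) The sets $U_z=\{x:\pi_x(z)>\frac12\}\supseteq S_z$ are disjoint. Fix $z$ with $S_z\neq\emptyset$, write $U=U_z$, and let $f=2\zeta_zN^{-1}e_z-v$ with $v$ exact. Then $Nf\le\zeta_ze_z$, and $f$ is positive exactly on $U$. The off-diagonal entries of $N$ are nonpositive, so $N_Uf_U\le(Nf)_U\le\zeta_z(e_z)_U$. This forces $z\in U$. For $x\in S_z$ it gives
\[
[M_U^{-1}]_{xz}\ge[N_U^{-1}]_{xz}\ge f(x)/\zeta_z\ge v(x)/(3\zeta_z)\ge n^{-O(1)} .
\]
By~\eqref{eq:tri}, $(S_z,U_z)$ is a $K_0$-channel for some $K_0=K_0(c)$.

(b) We use the argument of Combes and Thomas~\cite{CT}. Let $h\in\mathcal H$. Since $\cosh u-1\le u^2$ for $|u|\le1$, every $f$ satisfies
\[
f\tr e^{h}Ne^{-h}f=f\tr Nf-\!\!\sum_{xy\text{ not steep}}\!\!2w_{xy}\big(\cosh(h(x)-h(y))-1\big)f(x)f(y)\ \ge\ \tfrac12\sum_x\bar\mu_xf(x)^2 .
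\]
So the inverse of $e^hNe^{-h}$ has norm at most $2/\min\bar\mu$, and the same holds for $-h$. Hence $N^{-1}_{xz}\le n^{O(1)}e^{-|h(x)-h(z)|}$. For $x\in S_z$ we also have $N^{-1}_{xz}\ge2v(x)/(3\zeta_z)\ge n^{-O(1)}$. Thus $|h(x)-h(z)|=O(\log n)$, which gives (b) for large $n$.

(c) Let $u$ be any of the computed vectors $v,v_l$, and put $\phi=\ln u-\min\ln u$, so that $0\le\phi\le O(\log n)$. Apply Lemma~\ref{lem:analytic}(a) to $L'$ and add the steep edges:
\[
\eta[\ln u]\le3(\bar\mu+L'\phi)+\bar\mu\le O(\log n)\,\bar\mu+3L\phi .
\]
Hence $\eta[\ln u]\dom\mu_{i+1}$. The ratios $v_l/v$ are at most $3$, so each $\theta_a$ is an $O(m)$-Lipschitz function of these logarithms. Now~\eqref{eq:norm} gives (c).
\end{proof}

\section{Router Proofs}\label{app:route}

\begin{proof}[Proof of Lemma~\ref{lem:router}]
We accept walks in $H$ between pairs of ports. Let $W$ be the simple graph of the pairs accepted so far, each realized by its walk with loops erased. An edge of $H$ that lies on $u$ accepted walks has length $\ell_e=2^{\lfloor u/\gamma\rfloor}$.

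The construction has $\rho$ stages. A stage begins by applying (T3) to the current $W$ with $\varepsilon=\rho^{-3}$. The components are the routers of this stage, and each takes the least name of its ports as its own. All ports are declared free.

We then go through the bit positions of the router names. A walk, possibly empty, is \emph{admissible} if it has length at most $2k$ and leads from a free port whose router has bit $0$ to a free port whose router has bit $1$. We accept admissible walks until none is left. The two ends of an accepted walk are not free for the rest of the stage.

An edge longer than $2k$ is never used again, so each edge lies on $\Ot(\gamma)$ accepted walks. This gives (a) and (b). It also shows that a round on $W$ costs $k^{O(1)}$ $H$-rounds.

\begin{claim}{1}
For one bit position, the admissible walks can be exhausted in $k^{O(1)}$ $H$-rounds w.h.p.
\end{claim}
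The \emph{resources} of a walk are its edges and its two ports, so it has at most $k'=2k+2$ of them. The set of admissible walks only shrinks. Suppose each resource lies on at most $\Delta$ admissible walks. Initially this holds for a power of two $\Delta=n^{O(k)}$.

By dynamic programming over the remaining length, each node counts the walks that lead from it to a free port with bit $1$. The counts have $O(k\log n)$ bits, so this takes $k^{O(1)}$ $H$-rounds. A port at which $m$ admissible walks start launches one with probability $m/(2k'\Delta)$. The walk is chosen uniformly, edge by edge, using the counts. W.h.p.\ each edge meets $O(\log n)$ launched walks, so all of them can be traced. We accept those that share no resource with another launched walk.

Each admissible walk is launched with probability $1/(2k'\Delta)$. By a union bound, it is then accepted with probability at least $\frac12$. So a resource on more than $\Delta/2$ admissible walks is used with probability at least $1/(8k')$. A resource can be used only $\Ot(\gamma)$ times. After $\Ot(k\gamma)$ repetitions we may therefore halve $\Delta$, w.h.p. After $O(k\log n)$ halvings $\Delta<1$, which proves the claim.

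\begin{claim}{2}
In total, $O(|\mathcal P|\log n)$ walks are accepted.
\end{claim}
For the analysis, give each port $a$ a probability vector $p_a$ on $\mathcal P$, initially the point mass at $a$. When a pair is accepted, replace both of its vectors by their average.

Fix a stage. Let $o_a$ be the mass of $p_a$ outside the router of $a$ at the start of the stage. The graph $W$ has degree at most $\rho$, and each of its edges was accepted at most $\rho$ times. So at most $|\mathcal P|/(2\rho)$ earlier acceptances join different routers of this stage. Replay the earlier averagings with this partition fixed. A pair inside a router leaves $\sum_ao_a$ unchanged, and any other pair raises it by at most $2$. Thus $\sum_ao_a\le|\mathcal P|/\rho$.

A pair $a,b$ accepted in this stage lies in different routers, so $p_a$ and $p_b$ have total variation distance at least $1-o_a-o_b$. By Pinsker's inequality, averaging raises the sum of their entropies by at least the square of that distance, and hence by at least $1-2(o_a+o_b)$. Each port is in at most one pair per stage, and the total entropy never exceeds $|\mathcal P|\ln|\mathcal P|$. Summing over the $\rho$ stages, at most $|\mathcal P|(\ln|\mathcal P|+2)$ pairs are accepted. This proves the claim.

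Call a port bad if it is an end of an accepted walk in at least half of the stages. By Claim~2 there are $\Ot(|\mathcal P|/\rho)$ bad ports.

Put $y_e=(\ell_e-1)/k$, using the final lengths. The lengths that $e$ had at the moments it was used sum to at least $\gamma(\ell_e-1)$. Each accepted walk had length at most $2k$. So $\sum_ey_e$ is at most $2/\gamma$ times the number of accepted walks, which gives (c).

Finally, two ports that are not bad stay free throughout some common stage. A path between their hosts with at most $k$ hops and $y$-weight at most $1$ has length at most $2k$ at all times. If their routers in that stage were different, this path would remain admissible for a bit in which the two names differ. That is impossible, so the ports share a router.
\end{proof}

\end{document}
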